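# A Short Proof of the Hardness of Set Cover with Logarithmic Frequency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let Δ be the largest size of a set in a Set-Cover instance, and let k be the largest number of sets containing one element. Saket and Sviridenko proved a hardness factor of $\Omega(\log\Delta/(\log\log\Delta)^2)$ for $k=\Theta(\log\Delta)$, unless NP has quasi-polynomial time algorithms. We give a short proof that uses only the PCP theorem, parallel repetition, and the bound on the number of roots of a polynomial. It yields the larger factor $\Omega(\log\Delta/\log\log\Delta)$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$. Applied to a known low-error PCP, the same reduction shows that this factor is NP-hard. We also shorten the proof of their approximation guarantee $(k-1)(1-e^{-\frac{\ln\Delta}{k-1}})+1$ for $k\ge2$.

## 1 Introduction

An instance of the minimum set cover problem consists of a ground set $[n]$ and subsets $S_1,\dots,S_m$ with non-negative weights $w_1,\dots,w_m$. A cover is a subfamily whose union is $[n]$, and we seek a cover of least weight. We write $\Delta=\max_j|S_j|$. The *frequency* of an element is the number of sets containing it, and $k$ is the largest frequency.

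The classical approximation factors are $\ln\Delta+1$ [5] and $k$ [11]. Saket and Sviridenko [22] studied the regime $k=\Theta(\log\Delta)$, where these two bounds meet. They gave a better algorithm, an essentially matching integrality gap, and a hardness theorem. The hardness theorem is by far the most difficult of the three. Its proof composes the Max-3LIN instances of Khot and Ponnuswami [15] with a Hadamard code verifier of Khot and Saket [16]. It needs nearly optimal soundness from that verifier, as well as two special completeness properties.

**Our Results.** Our main contribution is a proof of the hardness theorem that needs none of these ingredients. We also revisit the algorithm. We have nothing to add to the integrality gap.

*Approximation Algorithm.* In Section 2 we obtain the guarantee of [22], for $k\ge2$, by bounding the probability that each set is chosen. This removes the weights from the analysis. The simplification is modest, since the original proof is already short and we keep its first rounding step.

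*Hardness of Approximation.* In Section 3 we prove a hardness factor of $\Omega(\log\Delta/\log\log\Delta)$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$. It holds for unweighted instances with $\Delta\ge n/2$ and $k=\lceil c\ln\Delta\rceil$, for any fixed $c>0$. This contains the theorem of [22], with a larger factor and a weaker assumption. Replacing parallel repetition by the low-error PCPs of [21, 3, 6] weakens the assumption to $\mathrm P\ne\mathrm{NP}$. See Figure 1.

The starting point is ordinary Label Cover, whose alphabet size is some large power of the inverse soundness. Using one set per label, as in [22], would therefore guarantee only a small power of $\log\Delta$. We instead view labels as polynomials over $\mathbb F_q$ and use one set per *point* of the plane $\mathbb F_q^2$. A label costs $q$ points, while a long list of labels costs $\Omega(q^2)$ points. Each element involves only $O(\log q)$ columns of the plane, so $k$ and $\log\Delta$ are both $O(q\log q)$.

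Several ingredients come from earlier work.

- Taking as elements the subsets that meet every satisfying assignment is the device of [22], following Holmerin [12].
- Decoding a cover by choosing random labels from short lists goes back to Lund and Yannakakis [18].
- Dinur, Guruswami, Khot and Regev [7] used the long code to handle $k\le(\log\Delta)^{\varepsilon}$ for a small constant $\varepsilon$. For constant $k$, see also Karthik and Minzer [14].
- Shrinking an alphabet with an error-correcting code is standard [13, 19], as is the counting in our Lemma 2 (compare [8, Claim 2.3]).

The closest recent constructions are those of Guruswami and Ren [10] and Lin and Zheng [17]. They hash labels and enumerate rejecting configurations, and [17] also uses list-recoverable codes. They obtain factors of order $\log n/\log\log n$ for *parameterized* set cover, and their main theorems do not bound the frequency by $O(\log\Delta)$.

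| Hardness factor | Assumption | Reference |
|---|---|---|
| $\Omega(\log^{1-\varepsilon}\Delta)$ | $\mathrm{NP}\not\subseteq\mathrm{DTIME}(N^{\mathrm{polylog}\,N})$ | Implicit in [16] |
| $\Omega(\log\Delta/(\log\log\Delta)^2)$ | $\mathrm{NP}\not\subseteq\mathrm{DTIME}(N^{\mathrm{polylog}\,N})$ | [22] |
| $\Omega(\log\Delta/\log\log\Delta)$ | $\mathrm{NP}\not\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$ | Theorem 2(a) |
| $\Omega(\log\Delta/\log\log\Delta)$ | $\mathrm P\neq\mathrm{NP}$ | Theorem 2(b) |

**Fig. 1.** Hardness of Set-Cover when $k=\Theta(\log\Delta)$ and Δ is polynomial in $n$.

## 2 Approximation Algorithm

Let $k\ge2$, and let $x$ be an optimal solution, of value $LP^*$, to the relaxation

$$\min\Big\{\sum_j w_jx_j\ :\ \sum_{j:\,i\in S_j}x_j\ge1\ \text{ for all } i\in[n],\quad x\ge0\Big\}.$$

Put $b=e^{-\frac{\ln\Delta}{k-1}}$, so that $\Delta b^k=b$. First pick each $S_j$ independently with probability $p_j=\min\{1,k(1-b)x_j\}$. Then let each uncovered element pick one of the sets containing it, with probability proportional to $x_j$. Rounding with a repair step, and rounding that ignores the weights, are both familiar ideas; see for example [4].

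**Theorem 1.** *Let $\rho=(k-1)(1-e^{-\frac{\ln\Delta}{k-1}})+1$. The expected number of times $S_j$ is picked is at most $\rho x_j$. Hence the cover has expected weight at most $\rho\cdot LP^*$.*

*Proof.* The first step misses element $i$ with probability $\prod_{j:\,i\in S_j}(1-p_j)$. Pad this product with ones to exactly $k$ factors. Either a factor is zero or the factors sum to at most $kb$, so by the AM–GM inequality the product is at most $b^k$. Each of the at most Δ elements of $S_j$, if missed, picks $S_j$ with probability at most $x_j$. The expected number of picks of $S_j$ is thus at most
$$k(1-b)x_j+\Delta b^kx_j=\big(k(1-b)+b\big)x_j=\rho x_j.\qquad\square$$

In [22] each uncovered element picks its cheapest set instead. This can only lower the total weight of the picks, so the bound $\rho\cdot LP^*$ holds for that algorithm too.

## 3 Hardness of Approximation

**Theorem 2.** *For every constant $c>0$ there is a constant $\gamma>0$ such that the following holds. Suppose a polynomial time algorithm approximates Set-Cover within $\gamma\log\Delta/\log\log\Delta$ on all sufficiently large unweighted instances with $k=\lceil c\ln\Delta\rceil$ and $\Delta\ge n/2$. Then*

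*(a) $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$, and in fact*

*(b) $\mathrm P=\mathrm{NP}$.*

We state the parts separately because (a), which already implies the hardness theorem of [22], needs only the PCP theorem and parallel repetition. One reduction proves both. Section 3.1 states its starting point, Section 3.2 gives the reduction, and Section 3.3 derives the starting point from the literature. Logarithms written $\log$ are to base 2.

### 3.1 A Hardness Result for Constraint Satisfaction

**Definition 1.** An instance of Max-CSP$(D,R)$ has a set $V$ of variables, a set of at most $R$ labels, and a list $E$ of constraints. Each constraint involves exactly $D$ distinct variables. The constraints have positive weights summing to 1. The *value* is the largest total weight of constraints satisfied by a labeling. The instance is *regular* if, for every variable, the constraints containing it have total weight $D/|V|$.

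**Theorem 3.** *In each of the settings*

*(a) $q=\Theta(\log N)$ and $D=2$,*

*(b) $q=\Theta(\log N/\log\log N)$ and $D$ a suitable constant,*

*there is a constant $d\in\mathbb N$ such that a 3SAT formula of size $N$ can be converted, in time $2^{O(q\log q)}$, into a prime $q$ and a regular instance of Max-CSP$(D,q^d)$ satisfying:*

*YES CASE: If the formula is satisfiable, the value is 1.*

*NO CASE: Otherwise, the value is at most $q^{-D}/2$.*

Part (a) is the usual hardness of Label Cover, and the reader may take $D=2$ throughout. The size of $d$ will affect only constant factors.

### 3.2 Reduction to Set-Cover

Take an instance from Theorem 3. We may assume that every constraint has a satisfying assignment, since otherwise the formula is evidently unsatisfiable. Identify the labels with distinct polynomials of degree less than $d$ over $\mathbb F=\mathbb F_q$, and put
$$t=\lceil dD\log q\rceil .$$
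A constraint then has at most $q^{dD}\le2^t$ satisfying assignments.

A *point* is a triple $(v,x,y)\in V\times\mathbb F\times\mathbb F$, so each variable has its own plane. The *curve* of a label $f$ at $v$ is $\{(v,x,f(x)):x\in\mathbb F\}$. For an assignment τ to the variables of a constraint, let $\Gamma(\tau)$ be the union of its $D$ curves. For a constraint $e$ and a tuple $X=(x_1,\dots,x_t)\in\mathbb F^t$, define the *window*
$$W(e,X)=\{(v,x_s,y)\ :\ v\text{ a variable of }e,\ s\in[t],\ y\in\mathbb F\}.$$

**Ground set.** The ground set $G$ consists of all triples $(e,X,B)$ such that $B\subseteq W(e,X)$ and $B$ meets $\Gamma(\tau)$ for every assignment τ satisfying $e$.

**Sets.** For each point $p$ there is a unit weight set $S_p=\{(e,X,B)\in G:p\in B\}$.

A cover is thus a set $C$ of points that meets $B$ for every $(e,X,B)\in G$. A window has at most $K:=Dtq$ points. Hence every frequency is at most $K$, and
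$$|G|\le|E|\,q^t\,2^K\le|E|\,4^K. \tag{1}$$

**YES Case.** Take a labeling that satisfies every constraint, and let $C$ be the union of its curves. For each $(e,X,B)\in G$, the labeling restricts to an assignment τ satisfying $e$, so $B$ meets $\Gamma(\tau)\subseteq C$. Thus $C$ is a cover, and
$$|C|=q|V|. \tag{2}$$

**NO Case.** Let $C$ be any cover. Define the list $L(v)$ to consist of the labels whose curve at $v$ has at least $q/2$ points in $C$.

**Lemma 1.** *Every constraint $e$ has a satisfying assignment τ with $\tau(v)\in L(v)$ for all variables $v$ of $e$.*

*Proof.* Suppose not. Choose $X\in\mathbb F^t$ uniformly at random and let $B=W(e,X)\setminus C$. Each satisfying assignment τ has a curve with fewer than $q/2$ points in $C$. If $B$ misses $\Gamma(\tau)$, then the points of that curve above $x_1,\dots,x_t$ all lie in $C$, an event of probability less than $2^{-t}$. There are at most $2^t$ satisfying assignments, so for some $X$ the set $B$ meets every $\Gamma(\tau)$. Then $(e,X,B)$ is an element that $C$ does not cover, a contradiction. ∎

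Call a variable $v$ *heavy* if $|L(v)|\ge q$.

**Lemma 2.** *The plane of a heavy variable contains at least $q^2/(16d)$ points of $C$.*

*Proof.* Take $\ell=\lceil q/(4d)\rceil\le q$ labels from its list. Two of their curves share fewer than $d$ points, so each curve shares at most $(\ell-1)d<q/4$ points with the others. Each therefore has at least $q/4$ points of $C$ that lie on no other chosen curve. This gives at least $\ell q/4\ge q^2/(16d)$ points. ∎

The lists are non-empty, by Lemma 1 and regularity. Give each variable an independent uniformly random label from its list. By Lemma 1, a constraint with no heavy variable is satisfied with probability at least $q^{-D}$. Since the value is at most $q^{-D}/2$, such constraints have total weight at most $1/2$. The constraints containing a heavy variable therefore have weight at least $1/2$, and by regularity at least $|V|/(2D)$ variables are heavy. Lemma 2 now gives
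$$|C|\ge\frac{q^2|V|}{32dD}. \tag{3}$$

**Proof of Theorem 2.** It remains to pad the instance so that $k$ and Δ take the required values. Set
$$\Delta=(|E|\,4^K)^{\lceil1/c\rceil},\qquad k=\lceil c\ln\Delta\rceil .$$
Then $\Delta\ge|G|$ by (1), and $K\le k\le\Delta$ for large $N$. Add new elements $z_1,\dots,z_\Delta$ and the $k$ sets $\{z_j,\dots,z_\Delta\}$ for $j\in[k]$. The largest set size is now exactly Δ, the largest frequency is exactly $k$, and $n\le2\Delta$. The optimum has grown by exactly one. By (2) and (3), the ratio between the optima in the NO and YES cases exceeds $q/(64dD)$.

Since $K=\Theta(q\log q)$ and $|E|\le2^{O(q\log q)}$, we have $\log\Delta=\Theta(q\log q)$. The ratio is therefore $\Omega(\log\Delta/\log\log\Delta)$. The instance can be written down by exhaustive search in time $2^{O(q\log q)}$. This is $N^{O(\log\log N)}$ in setting (a) and $N^{O(1)}$ in setting (b). For small enough γ, the assumed algorithm thus decides 3SAT within these time bounds. ∎

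### 3.3 Proof of Theorem 3

We use the following published results. Each gives a deterministic reduction from 3SAT formulas of size $N$ to instances with equally weighted constraints. Satisfiable formulas give value 1, and *soundness* is the bound on the value for unsatisfiable formulas.

**Theorem 4 (PCP theorem [1, 2] and parallel repetition [20]; see [9]).** *There is a constant $\eta>0$ such that, for every integer $r\ge1$, 3SAT reduces in time $N^{O(r)}$ to Max-CSP$(2,7^r)$ with soundness $2^{-\eta r}$.*

**Theorem 5 ([21, 3, 6]; see [8, Section 1]).** *There are constants $D,a,\beta>0$ such that, for $2^{-\log^\beta N}\le\delta\le1/2$, 3SAT reduces in polynomial time to Max-CSP$(D,\delta^{-a})$ with soundness δ.*

In Theorem 5, constraints on fewer than $D$ variables are padded with dummy variables.

For (a), choose a prime $q=\Theta(\log N)$ and apply Theorem 4 with $r=\lceil(3/\eta)\log q\rceil$. For (b), choose a prime $q=\Theta(\log N/\log\log N)$ and apply Theorem 5 with $\delta=q^{-D}/2$. In both cases there are $q^{O(1)}$ labels, the soundness is at most $q^{-D}/2$, and the time is $2^{O(q\log q)}$.

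Regularity comes from the standard replication step, which is also used in [22]. Let the instance have $M$ constraints. Replace each variable by as many copies as it has occurrences, giving $DM$ variables in all. Define the new weighted constraints by choosing an old constraint uniformly and replacing each of its variables by an independent uniformly random copy. There are at most $M^{D+1}$ new constraints. Each copy appears with probability $1/M$, so the new instance is regular.

An old labeling extends to the copies and satisfies the same weight. Conversely, given a labeling of the copies, label each old variable as an independent random copy of it is labeled. This satisfies the same weight in expectation. Hence the value is unchanged. ∎

### 3.4 Limitations to improving the hardness factor

The gap in our reduction is $\Theta(q)$, while a window may have $\Theta(tq)$ points. The remaining factor of $\log\log\Delta$ is therefore the number $t$ of columns, which the union bound in Lemma 1 requires. We do not know how to remove it. In particular, we do not settle the question raised in [22] of whether the factor in Theorem 1 is optimal when $k=\Theta(\log\Delta)$.
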